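# A DIRECT PROOF OF THE OPTIMALITY CONDITIONS FOR CONCAVE MAXIMIZATION WITH DOUBLE LAYERS OF RESOURCE CONSTRAINTS

Claude

*Autonomous unpublished manuscript*

**Abstract** This paper gives a short, self-contained proof of the main theorem of Hohzaki and Iida, which characterizes the maximizers of a differentiable concave reward under bounds on the variables, a cost limit at each time and a limit on the total cost. We write down the Lagrange multipliers as maxima of marginal rewards and differences of such maxima, and verify them by changing at most two variables at a time. No separation theorem, Farkas lemma, duality theorem or induction is used. For strictly concave rewards and finite cost limits, we also deduce the relation between the limits and their multipliers. A two-variable example shows that some assertions in the published form of that relation need the corrections made here.

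## 1. Introduction

This paper is concerned with the optimality conditions for distributing resources over cells and time points when expenditure is limited both at each time and in total. Problems of this kind go back to the work of Koopman[11] and de Guenin[3] on search effort. Ibaraki and Katoh[9] present the theory for separable rewards, and Brown[1] treats a moving target with a limit at each time. Hohzaki and Iida[8] imposed both layers of limits on a reward that need not be separable. Their main theorem, Theorem 1 of [8], gives necessary and sufficient conditions for optimality, on which their sensitivity analysis and both of their algorithms rest.

The proof in [8] is an appeal to the Kuhn-Tucker theorem[13], so the existence of the multipliers, which is the whole difficulty, is left to a general result. The usual route to that result for linear constraints is the Farkas lemma. A short proof of the lemma, such as Kager's[10], shows that a finitely generated cone is closed and then takes a nearest point. Forsgren and Wright[5] avoid the lemma by linear algebra and a perturbation of the constraints. May's short proof[12] of the Kuhn-Tucker theorem uses the inverse function theorem and requires independent active constraints, which can fail here (see Section 4).

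The work closest to ours uses transfers of resources between two variables. For a single limit, such transfers yield the multiplier in the classical Gibbs lemma; see Danskin[2]. For separable concave rewards under submodular constraints, a solution is optimal exactly when no transfer improves it; see Groenevelt[7] and Fujishige[6]. Schoot Uiterkamp, Gerards and Hurink[14, Appendix B] prove this criterion for tree-structured constraints by a procedure that decomposes the difference of two feasible solutions into transfers.

The transfer idea is therefore classical, and so is our argument for sufficiency. What we contribute is the use of the two formulas (11) and (12) below, which give the multipliers of both layers at once. Two of the four required conditions then hold by definition, and each of the other two takes one directional derivative. This is the sense in which the proof is simpler than the routes above: it needs no cone, perturbation of constraints or decomposition procedure, and degenerate solutions need no separate treatment. We know of no earlier proof of the theorem in this form.

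Section 2 states the problem. Section 3.1 contains the entire proof of the main theorem. In Section 3.2 we derive a corrected form of the other theorem of [8], on the relation between limits and multipliers. Section 4 gives an example that illustrates the construction and shows why the corrections are needed.

## 2. Formulation of the Problem

- (AS1) An allocation assigns an amount $\varphi(i,t)$ to each cell $i\in\mathbf K=\{1,\dots,K\}$ at each time $t\in\mathbf T=\{1,\dots,T\}$.
- (AS2) The data are unit costs $c_{it}\in(0,\infty)$, upper bounds $m_{it}\in(0,\infty]$, local limits $\Phi(t)\in[0,\infty]$ and a total limit $M\in[0,\infty]$.
- (AS3) The reward $f$ is concave on the feasible region $\Psi$ defined by (2)-(4), and is differentiable at each point of $\Psi$.

The problem is

$$P_M:\quad \max_\varphi f(\varphi)\tag{1}$$

s.t.

$$0\le\varphi(i,t)\le m_{it},\quad i\in\mathbf K,\ t\in\mathbf T,\tag{2}$$

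$$\sum_i c_{it}\varphi(i,t)\le\Phi(t),\quad t\in\mathbf T,\tag{3}$$

$$\sum_{i,t}c_{it}\varphi(i,t)\le M.\tag{4}$$

These assumptions are weaker than those of [8], where $f$ is strictly concave and twice continuously differentiable, $0<\Phi(t)<\sum_i c_{it}m_{it}$ and $M<\sum_t\Phi(t)$.

It is convenient to measure resources by their cost. We put

$$x_{it}=c_{it}\varphi(i,t),\quad u_{it}=c_{it}m_{it},\quad F(x)=f(\varphi),\quad S_t(x)=\sum_i x_{it},\quad S(x)=\sum_t S_t(x).$$

The constraints become $0\le x_{it}\le u_{it}$, $S_t(x)\le\Phi(t)$ and $S(x)\le M$. The marginal reward per unit cost is

$$g_{it}=g_{it}(x)=\frac{\partial F(x)}{\partial x_{it}}=\frac1{c_{it}}\frac{\partial f(\varphi)}{\partial\varphi(i,t)}.$$

We write $e_{it}$ for the unit vector of the coordinate $(i,t)$.

## 3. Conditions for Optimality

### 3.1 Necessary and sufficient conditions

**Theorem 1 (Hohzaki and Iida[8])** *Under (AS1)-(AS3), an allocation $\varphi\in\Psi$ is optimal if and only if there are numbers $\lambda\ge0$ and $\nu_t\ge0$, $t\in\mathbf T$, such that for all $i$ and $t$,*

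$$\text{if }\varphi(i,t)=0,\quad g_{it}\le\lambda+\nu_t,\tag{5}$$

$$\text{if }0<\varphi(i,t)<m_{it},\quad g_{it}=\lambda+\nu_t,\tag{6}$$

$$\text{if }\varphi(i,t)=m_{it},\quad g_{it}\ge\lambda+\nu_t,\tag{7}$$

$$\text{if }\nu_t>0,\quad S_t(x)=\Phi(t),\tag{8}$$

$$\text{if }\lambda>0,\quad S(x)=M.\tag{9}$$

**Proof:** Since $u_{it}>0$, conditions (5)-(7) are equivalent to the pair

$$\text{if }x_{it}<u_{it},\quad g_{it}\le\lambda+\nu_t,\tag{10a}$$

$$\text{if }x_{it}>0,\quad g_{it}\ge\lambda+\nu_t.\tag{10b}$$

*Necessity.* Let $x$ be optimal. Call a direction $d$ feasible if $x+\varepsilon d$ is feasible for all small $\varepsilon>0$. Every such direction has $g\cdot d\le0$. Call a time $s$ slack if $S_s(x)<\Phi(s)$, and define

$$\lambda=\max\bigl(\{0\}\cup\{g_{js}\mid x_{js}<u_{js},\ s\text{ is slack}\}\bigr),\tag{11}$$

$$p_t=\max\bigl(\{0\}\cup\{g_{js}\mid x_{js}<u_{js},\ (s\text{ is slack or }s=t)\}\bigr),\qquad \nu_t=p_t-\lambda.\tag{12}$$

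By definition, $\lambda\ge0$, $\nu_t\ge0$ and (10a) holds. If $t$ is slack, the two sets coincide and $\nu_t=0$, which is (8).

To prove (9), let $\lambda>0$ and let $(j,s)$ attain the maximum in (11). If $S(x)<M$, the direction $e_{js}$ is feasible, which gives the contradiction $\lambda=g_{js}\le0$.

To prove (10b), let $x_{it}>0$. If $p_t=0$, take $d=-e_{it}$. Otherwise take $d=e_{js}-e_{it}$, where $(j,s)$ attains the maximum in (12). In both cases $d$ is feasible: a small step respects the bounds on the variables, does not increase the total, and can increase a subtotal only at a slack time. Hence $p_t-g_{it}=g\cdot d\le0$, which is (10b).

*Sufficiency.* Let $y$ be feasible. We have $(g_{it}-\lambda-\nu_t)(y_{it}-x_{it})\le0$, by (10a) if $y_{it}>x_{it}$ and by (10b) if $y_{it}<x_{it}$. Together with concavity, this gives

$$F(y)-F(x)\le g\cdot(y-x)\le\lambda\bigl(S(y)-S(x)\bigr)+\sum_t\nu_t\bigl(S_t(y)-S_t(x)\bigr).$$

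Every term on the right is non-positive by (8) and (9). **Q.E.D.**

### 3.2 Relation between the cost limits and the multipliers

The rest of the paper draws consequences from this proof. First we find all possible values of $\lambda$. For an optimal $x$, let $\lambda^-(x)$ be the number (11), and put

$$\lambda^+(x)=\begin{cases}0,&\text{if }S(x)<M,\\ \min\{g_{it}\mid x_{it}>0\},&\text{if }S(x)=M,\end{cases}\tag{13}$$

where the minimum of the empty set is $\infty$.

**Lemma 1** *Assume (AS1)-(AS3) and let $x$ be optimal. A real number $\lambda$ is part of a system of multipliers as in Theorem 1 if and only if $\lambda^-(x)\le\lambda\le\lambda^+(x)$.*

**Proof:** In any such system, (8) and (10a) give $\lambda\ge\lambda^-$. For the upper bound, (9) gives $\lambda=0$ if $S(x)<M$, and (10b) gives $\lambda\le g_{it}$ whenever $x_{it}>0$.

Conversely, let $\lambda^-\le\lambda\le\lambda^+$ and define $\nu_t\ge0$ by $\lambda+\nu_t=\max\{\lambda,p_t\}$, with $p_t$ from (12). Then (10a) holds. If $x_{it}>0$, we have $g_{it}\ge p_t\ge0$ and $g_{it}\ge\lambda^+\ge\lambda$, so (10b) holds. At a slack time $p_t=\lambda^-\le\lambda$, which gives (8). Finally, $\lambda>0$ implies $\lambda^+>0$, which gives (9). **Q.E.D.**

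Now we vary one limit and keep the others fixed. To treat both layers together, let $(b,\ell,\mu)$ stand for $(M,S,\lambda)$ in the *total case* and for $(\Phi(\tau),S_\tau,\nu_\tau)$ in the *local case*. We add one assumption.

- (AS4) The reward is differentiable and strictly concave on the region (2). The fixed limits are finite, and the fixed local limits are positive.

Let $C$ be the compact convex set defined by all the constraints except $\ell(x)\le b$. For $\mu\ge0$, let $x^\mu$ be the unique maximizer of $F-\mu\ell$ on $C$, and put

$$B(\mu)=\ell(x^\mu),\qquad b_{\max}=B(0).$$

Thus $b_{\max}$ is the expenditure when the selected limit is removed, called the marginal limit in [8]. We say that $\mu\ge0$ *corresponds* to $b\in[0,\infty)$ if the optimal solution for the limit $b$ has a system of multipliers whose selected member is $\mu$. By Theorem 1, some $\mu$ corresponds to each $b$. Let $z$ be the optimal solution for $b=0$, and define

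$$\mu_{\max}=\begin{cases}\max\{0,\ \max_{i,t}g_{it}(0)\}&\text{in the total case,}\\ \max\{0,\ \max_i g_{i\tau}(z)-\lambda^+(z)\}&\text{in the local case.}\end{cases}\tag{14}$$

The next result is the corrected form of Theorem 2 of [8]. The use of $x^\mu$ and the comparison in part (iii) are standard in Lagrangean relaxation; see Everett[4].

**Theorem 2** *Under (AS1)-(AS4), the following hold in both cases.*

- (i) *The multiplier $0$ corresponds exactly to the limits $b\ge b_{\max}$. A multiplier $\mu>0$ corresponds to exactly one limit, namely $B(\mu)$.*
- (ii) *The multipliers corresponding to $b=0$ are exactly those with $\mu\ge\mu_{\max}$. In particular, $b_{\max}=0$ if and only if $g_{it}(0)\le0$ for all $(i,t)$ in the total case, and if and only if $g_{i\tau}(z)\le\lambda^+(z)$ for all $i$ in the local case.*
- (iii) *If $0\le\mu_1<\mu_2$, then $B(\mu_1)\ge B(\mu_2)$, with equality only if $x^{\mu_1}=x^{\mu_2}$. Consequently, when $\mu_k$ corresponds to $b_k$ for $k=1,2$,*

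$$b_{\max}>b_1>b_2>0\ \Longrightarrow\ 0<\mu_1<\mu_2<\mu_{\max},\tag{15}$$

$$0<\mu_1<\mu_2<\mu_{\max}\ \Longrightarrow\ b_{\max}\ge b_1\ge b_2>0.\tag{16}$$

**Proof:** (i) Apply Theorem 1 to the reward $F-\mu\ell$ with the selected limit replaced by $\infty$. The multiplier of that limit must vanish. After moving $\mu$ to the right-hand sides, we obtain (5)-(9) for $F$ with selected multiplier $\mu$, except that the condition $\mu(b-\ell(x))=0$ is absent. So a point $x\in C$ satisfies these conditions for some values of the other multipliers exactly when $x=x^\mu$. Restoring the absent condition and the constraint $\ell(x)\le b$, we find that $\mu$ corresponds to $b$ if and only if

$$B(\mu)\le b\quad\text{and}\quad\mu\,(b-B(\mu))=0.\tag{17}$$

This is (i).

(ii) In the total case $z=0$ and every time is slack. Hence all $\nu_t$ vanish, and the conditions reduce to $\lambda\ge g_{it}(0)$ for all $(i,t)$.

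In the local case $z_{i\tau}=0$ for all $i$, and $\tau$ is not slack. The only condition involving $\nu_\tau\ge0$ is therefore $\lambda+\nu_\tau\ge\max_i g_{i\tau}(z)$. It can be met by a value of $\lambda$ allowed in Lemma 1 exactly when $\nu_\tau\ge\mu_{\max}$.

In both cases, (17) now shows that

$$B(\mu)=0\iff\mu\ge\mu_{\max}.\tag{18}$$

Taking $\mu=0$ gives the criteria for $b_{\max}=0$.

(iii) If $x^{\mu_1}\ne x^{\mu_2}$, the uniqueness of the two maximizers gives

$$\mu_1\bigl(B(\mu_1)-B(\mu_2)\bigr)<F(x^{\mu_1})-F(x^{\mu_2})<\mu_2\bigl(B(\mu_1)-B(\mu_2)\bigr),$$

and hence $B(\mu_1)>B(\mu_2)$. Under the hypothesis of either (15) or (16), part (i) gives $\mu_k>0$ and $b_k=B(\mu_k)$. Both implications then follow from (18) and the monotonicity of $B$. **Q.E.D.**

## 4. A Numerical Example

Take $K=1$, $T=2$, $c_{1t}=1$, $m_{1t}=\infty$ and $\Phi(1)=\Phi(2)=M=1$. Omitting the cell index, let

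$$F(x)=4x_1+2x_2-\tfrac12\,(x_1^2+x_2^2).$$

This instance satisfies all the assumptions of [8].

At $x=(1,0)$ we have $g=(3,2)$, and only time 2 is slack. Formulas (11) and (12) give $\lambda=2$ and $(\nu_1,\nu_2)=(1,0)$. These satisfy (5)-(9), so $x$ is optimal. The three constraints $x_1\le1$, $x_2\ge0$ and $x_1+x_2\le1$ are active in a two-dimensional space, so a multiplier theorem that requires independent active constraints does not apply.

The same instance shows that two kinds of assertion in Theorem 2 of [8] cannot be proved as printed.

(1) That theorem asserts (16) with strict inequalities throughout, and hence a one-to-one correspondence. Here, however, $(\lambda,\nu_1,\nu_2)=(\lambda,3-\lambda,0)$ satisfies (5)-(9) for every $\lambda\in[2,3]$. In the total case $b_{\max}=2$ and $\mu_{\max}=4$, so a whole interval of multipliers inside $(0,\mu_{\max})$ corresponds to the single limit $M=1$. Likewise, every $\nu_1\in[0,1]$ corresponds to $\Phi(1)=1$.

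(2) That theorem also asserts that the marginal local limit at time $\tau$ vanishes only if the partial derivatives at that time, taken at zero allocation there, are non-positive. Here $\nu_2=0$, so $(1,0)$ remains optimal when the limit $\Phi(2)$ is removed, and the marginal local limit at time 2 is zero. Yet $g_2=2>0$ whenever $x_2=0$. The correct comparison is with $\lambda^+(z)=3$, as in Theorem 2 (ii).

Neither correction affects Theorem 1.

## 5. Conclusions

We have proved the optimality conditions of Hohzaki and Iida in both directions, for every differentiable concave reward and with zero or infinite limits allowed. The only analytic facts used are the sign of a directional derivative at a maximum and the tangent inequality for a concave function. The construction also determines every possible multiplier of the total limit. Under (AS4), it leads to one argument for the relation between limits and multipliers in both layers, a relation that is monotone but need not be one-to-one. The convergence of the two algorithms of [8] is a separate question, which we have not treated.
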